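# Revision by Conditionals: Which Rules Settle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for revising by a conditional disagree over what should happen to its antecedent. In probabilistic form, this is the Judy Benjamin problem. We ask which rules meet a weak requirement on iteration: jointly consistent inputs must never drive the agent round a cycle. We give exact answers for rules that apply in every finite language, treat the verifying, falsifying and remaining worlds as three blocks, and consult only the blocks' prior values. For integer ranking functions, with accepted inputs ignored, two simple conditions characterise the acyclic rules. Chandler and Booth's retainment principle satisfies them, while holding the antecedent fixed does not. For strictly positive probabilities, these verdicts are reversed. A rule is acyclic exactly when it never raises the probability of the antecedent and never multiplies it by less than $e^{-d}$, where $d$ is the relative entropy of the announced conditional probability from the prior one. In both settings, acyclicity is equivalent to convergence on every finite consistent set of inputs. Among the probabilistic rules, only minimum relative entropy also has a limit independent of the order of presentation.

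## 1 Introduction

Work on revision by conditionals has long been divided over the following question:

- (A) When an agent learns that if $A$ then $B$, what should become of her attitude to $A$?

Boutilier and Goldszmidt (1993) keep the plausibility of $A$ essentially where it was. Chandler and Booth (2020) instead preserve the ordering of the worlds that satisfy the material conditional, so that $A$ can lose plausibility. They leave two comparisons for future work. One is with the c-revisions of Kern-Isberner (2004). The other is with the Judy Benjamin problem of van Fraassen (1981), which is (A) for probabilities.

Answers to (A) are usually defended by examples, by a choice of distance, or by postulates of minimal change. Here we approach it through a second question:

- (B) Which rules ensure that an agent who repeatedly hears a consistent set of conditionals, one at a time, comes to accept them all?

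We answer (B) completely for the ranking rules and probabilistic rules that shift or rescale the three cells $A\wedge B$, $A\wedge\neg B$ and $\neg A$ on the basis of their prior values, uniformly across finite languages. No distance measure and no continuity are assumed. The result is an exact range of admissible answers to (A) in each setting.

Section 2 sets out the framework. Subsection 3.1 shows that, when states are total preorders on at least four worlds, Chandler and Booth's construction fails (B) whichever AGM operator it extends. Subsections 3.2 and 3.3 contain the main results, for ranks and for probabilities respectively. Subsection 3.4 shows that requiring an order-independent limit leaves a single probabilistic rule. Section 4 discusses earlier work and Section 5 lists open questions. Proofs are in the appendix.

## 2 Revision

Let $W$ be a finite set of worlds. We identify sentences with subsets of $W$. A conditional $A\Rightarrow B$ divides $W$ into three *cells*:
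$$V=A\wedge B,\qquad F=A\wedge\neg B,\qquad N=\neg A.$$
We always require $V\neq\varnothing$, and sometimes write the conditional as $(V,F)$. Its material counterpart $A\supset B$, the *hook*, is $V\cup N$. An input with $N=\varnothing$ is *factual*.

We consider three kinds of belief state.

- A *total preorder* (TPO) on $W$ accepts $(V,F)$ if some world in $V$ is strictly below every world in $F$.
- A *ranking function* (Spohn 1988) is a map $\kappa:W\to\{0,1,2,\dots\}$ that takes the value $0$. We write $\kappa(E)=\min_{w\in E}\kappa(w)$, with $\kappa(\varnothing)=\infty$. It accepts $(V,F)$ if $\kappa(V)<\kappa(F)$.
- A *probabilistic state* is a strictly positive distribution $P$ on $W$. Its inputs have the form $(A\Rightarrow B)[q]$, with $0<q<1$ and $V,F\ne\varnothing$. It accepts such an input if $P(B\mid A)=q$.

A set $\Delta$ of inputs is *consistent* if some state of the relevant kind accepts all its members. An infinite sequence from $\Delta$ is *fair* if each member occurs infinitely often. We study two postulates.

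> **(Acyc)** No finite sequence of inputs from a consistent set changes a state and then restores it.
>
> **(Set)** From any state, along any fair sequence from a finite consistent set $\Delta$, the successive states converge to a state that accepts $\Delta$.

For TPOs and ranking functions, convergence means eventual constancy. A rule that satisfies (Set) is said to *settle*. Since a cycle can be repeated for ever, (Set) entails (Acyc).

The ranking and probabilistic rules below are defined for all finite $W$, and the postulates are required for all finite $W$. It makes no difference whether we insist that $|W|$ be a power of two. In any counterexample, a world can be split into copies that share its rank or divide its probability.

## 3 Conditional revision

### 3.1 Total preorders

Chandler and Booth extend a factual operator $\ast$ to a conditional operator $\circledast$ in two steps. First, revise by the hook. Second, take the hook-worlds that now lie at or below the minimal $V$-worlds and move them beneath all other worlds, preserving the order within each of the two groups. Their central *retainment* principle says that the order among hook-worlds does not change.

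**Example 1.** A key is missing. I believe it was mislaid ($w$). Failing that, I suspect Xavier ($x$), then Yara ($y$), then Zoe ($z$). I am told that if it was taken, it was not by Xavier, and that if it was taken, it was not by Yara:
$$\delta_x=(\{y,z\},\{x\}),\qquad \delta_y=(\{x,z\},\{y\}).$$
Suppose that $\ast$ is natural or restrained revision. Then $\delta_x$ turns $w\prec x\prec y\prec z$ into $w\prec y\prec x\prec z$, and $\delta_y$ turns it back. I never conclude that if the key was taken, Zoe took it.

A different factual operator does not remove the difficulty.

**Proposition 1.** *Suppose that states are TPOs, $|W|\ge4$, and $\ast$ satisfies the AGM postulates. Then $\circledast$ violates both (Set) and (Acyc).*

We shall now see that retainment is compatible with settling once states carry ranks.

### 3.2 Ranking functions

If $\kappa$ does not accept $(V,F)$, the *type* of the input is the triple
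$$(v,f,n)=(\kappa(V),\kappa(F),\kappa(N)).$$
Thus the types are the triples with $f\le v<\infty$ and $\min(f,n)=0$. Note that $f=\kappa(A)$, and that factual inputs have $n=\infty$.

**Definition 1.** A *ranking rule* assigns to each type a triple of ranks $(v',f',n')$ with $v'<f'<\infty$, with $\min(v',n')=0$, and with $n'=\infty$ iff $n=\infty$. Accepted inputs leave the state unchanged. On other inputs, the ranks in $V$, $F$ and $N$ are shifted by $v'-v$, $f'-f$ and $n'-n$ respectively.

These are the c-revisions by one conditional that ignore accepted inputs and whose parameters depend only on the type. The definition leaves open how firmly inputs, factual or conditional, are to be believed.

We say that a world or cell *falls* when its rank decreases and *rises* when its rank increases. Consider the following conditions on types with $n<\infty$.

> **(R1)** Neither $V$ nor $N$ rises: $v'\le v$ and $n'\le n$.
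>
> **(R2)** If exactly one of $V$ and $N$ falls, its new rank is strictly greater than $f$.

**Theorem 1.** *For a ranking rule, the following are equivalent: (i) (Acyc); (ii) (Set); (iii) (R1) and (R2) hold at every type with $n<\infty$.*

Both positions on (A) have counterparts here. Call a rule *retentive* if it shifts $V$ and $N$ equally. Call it an *Adams rule* if it preserves the ranks of $A$ and $\neg A$, so that $v'=f$ and $n'=n$.

**Corollary 1.**

1. *Every retentive ranking rule settles. No Adams ranking rule does.*
2. *Under a ranking rule that settles, an unaccepted input makes every $F$-world rise and no hook-world rise. If also $n=0$ and $v>f$, the rank of $A$ strictly increases.*
3. *Suppose that $(v-v')-(n-n')=\theta(v-f)$ for a fixed $\theta$ and all types with $n<\infty$. Then the rule settles iff it is retentive.*

Part 2 derives Chandler and Booth's principles (Ret3′) and (Ret4′), according to which hook-worlds lose no ground to $F$-worlds. It also answers (A) in a central case. An agent who does not believe $A$, accepts $A\Rightarrow\neg B$, and then learns $A\Rightarrow B$ must come to find $A$ less plausible.

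**Example 2.** Add to Example 1 the report $\delta_z=(\{w,x,y\},\{z\})$ that Zoe did not take the key. List ranks in the order $w,x,y,z$. The state $(0,2,2,1)$ accepts all three reports. Under the Adams rule with $f'=v'+1$, the sequence $\delta_x,\delta_z,\delta_y,\delta_z$ gives
$$(0,0,1,1)\to(0,1,0,0)\to(0,1,0,1)\to(0,0,1,0)\to(0,0,1,1).$$
From the same start, the retentive rule with $f'=v'+1$ reaches $(0,2,2,1)$ and stays there.

### 3.3 Probabilities

Given $P$ and $(A\Rightarrow B)[q]$, write $a=P(A)$ and $p=P(B\mid A)$.

**Definition 2.** A *probabilistic rule* is an arbitrary function $r:(0,1)^3\to(0,1)$, extended by $r(1,p,q)=1$. With $r=r(a,p,q)$, the posterior gives $V$, $F$ and $N$ the probabilities $rq$, $r(1-q)$ and $1-r$, and preserves proportions within each cell.

On factual inputs, every such rule is Jeffrey conditioning. Choosing $r$, the posterior probability of the antecedent, is the Judy Benjamin problem. With natural logarithms, put
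$$d(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

**Theorem 2.** *For a probabilistic rule, the following are equivalent: (i) (Acyc); (ii) (Set); (iii) for all $a,p,q\in(0,1)$,*
$$a\,e^{-d(q,p)}\ \le\ r(a,p,q)\ \le\ a. \tag{Band}$$

Relative entropy thus appears in the answer, although neither the postulates nor Definition 2 mention it. A single violation of (Band), however small, produces a cycle in some finite language.

**Example 3.** Judy Benjamin gives probability $1/2$ to being in Red territory, and probability $1/2$ to being in its headquarters area if she is in Red territory. She is told that the second figure should be $3/4$. By Theorem 2, the new probabilities of Red territory that acyclic rules can give are exactly those between $3^{-3/4}\approx0.439$ and $1/2$.

The best-known proposals belong to one family (see Uffink 1995):
$$\frac r{1-r}=\frac a{1-a}\,e^{-d_\alpha},\qquad d_\alpha=\frac{\log\big(q^\alpha p^{1-\alpha}+(1-q)^\alpha(1-p)^{1-\alpha}\big)}{\alpha-1},$$
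with limits taken at $\alpha=1$ and $\alpha=\infty$. The case $\alpha=0$ is *Adams conditioning*, $r=a$ (Bradley 2005). The case $\alpha=1$, where $d_1=d$, is *minimum relative entropy*. The cases $\alpha=1/2$ and $\alpha=\infty$ are the rules MTP and MUD of van Fraassen, Hughes and Harman (1986). When $q>p$, MUD preserves all proportions within the hook, so it is the direct probabilistic version of retainment.

**Corollary 2.** *A rule in this family settles iff $0\le\alpha\le1$. Moreover, every probabilistic rule that preserves proportions within the hook whenever $q>p$ violates (Acyc).*

Each of the two rival principles therefore succeeds in exactly one setting.

| | Ranking rules | Probabilistic rules |
|---|---|---|
| Preserve the structure of the hook | settles | has cycles |
| Preserve the standing of the antecedent | has cycles | settles |

### 3.4 Order independence

One might also want the outcome not to depend on the order in which reports arrive.

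> **(Ord)** (Set) holds, and the limit depends only on the initial state and on $\Delta$.

**Theorem 3.** *No ranking rule satisfies (Ord). Exactly one probabilistic rule does, namely minimum relative entropy:*
$$r(a,p,q)=\frac{a\,e^{-d(q,p)}}{a\,e^{-d(q,p)}+1-a}.$$

Judy can therefore keep the intuitive answer of $1/2$ without risking a cycle. The price is that, for some consistent sets of reports, her limiting beliefs depend on their order.

## 4 Related research

### 4.1 Qualitative revision

Liberatore (2023) examines why the $\neg A$-worlds should move together with the $A\wedge B$-worlds. He finds the existing motivations weak and offers a principle of naivety instead. Corollary 1 gives a different motivation, for ranking rules, and Theorem 1 says exactly how far a rule may depart from retainment.

Kern-Isberner (2004) and Weydert (2012) revise rankings by a whole set of conditionals at once, so that joint acceptance is built in. Our agents receive one conditional at a time and keep only their current state. Assessing revision methods by their limiting behaviour goes back to Kelly (1999); see also Baltag, Gierasimczuk and Smets (2019). That work concerns identifying the actual world from factual data.

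### 4.2 Probabilistic revision

Van Fraassen, Hughes and Harman (1986) proposed principles for the Judy Benjamin problem and found that several rules satisfy them. Grove and Halpern (1997), Douven and Romeijn (2011), and Dietrich, List and Bradley (2016) give different grounds for leaving the antecedent unchanged.

The positive parts of Theorems 2 and 3 use established methods. Csiszár (1975) proved that cyclic minimisation of relative entropy converges to the joint minimiser, and Cramer (2000) studies iterative fitting of conditional distributions. Our treatment of arbitrary fair sequences follows the usual argument for paracontractions (Elsner, Koltracht and Neumann 1992). The proof of Lemma 3 uses the familiar idea that many small projections can move a point far at little cost, as in Kopecká and Müller (2014).

Minimum relative entropy has several earlier characterisations, including those of Shore and Johnson (1980), Csiszár (1991) and Kern-Isberner (1998). These impose axioms on simultaneous revision by sets of constraints. Kern-Isberner's condition on successive revisions is the nearest relative of (Ord). Theorem 3 concerns rules that are defined only for single conditionals.

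To our knowledge, the classifications in Theorems 1 and 2 and the uniqueness in Theorem 3 are new.

## 5 Concluding comments

For the rules considered here, avoiding cycles is enough to guarantee convergence, and it places exact limits on the treatment of the antecedent. Three questions remain.

First, our cycles may need many worlds. Conditions (R1), (R2) and (Band) remain sufficient in any fixed language, but we have not shown that they are necessary there.

Second, we have used integer ranks and strictly positive probabilities. Real-valued ranks, and inputs with $q\in\{0,1\}$, need separate treatment.

Finally, the theorems give no rates. Since Adams rules cycle on ranks, one would expect Adams conditioning to converge very slowly when probabilities differ by orders of magnitude. Rates of convergence may therefore discriminate further among the rules within (Band).

## Appendix

**Proposition 1.** *If states are TPOs, $|W|\ge4$ and $\ast$ satisfies AGM, then $\circledast$ violates (Set) and (Acyc).*

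**Proof.** There are finitely many TPOs, and $\circledast$ always accepts its latest input. Hence (Acyc) entails (Set), and it suffices to refute (Set).

Assume (Set), and let $\ell$ be any linear order $w\prec x\prec y\prec z\prec\cdots$. It is the only TPO that accepts every conditional $(\{s\},\{t\})$ in which $t$ immediately follows $s$ in $\ell$. A fair sequence of these conditionals is eventually constant at $\ell$, so each of them leaves $\ell$ unchanged.

Take $(\{w\},\{x\})$, whose hook is $\neg x$. By AGM, $w$ is the sole minimal world of $\ell\ast\neg x$. The second step of $\circledast$ then does nothing, and so $\ell\ast\neg x=\ell$.

The conditional $\delta_x$ has the same hook. Hence $\ell\circledast\delta_x$ is the order $\ell'$ obtained by exchanging $x$ and $y$. The same argument applied to $\ell'$ gives $\ell'\circledast\delta_y=\ell$. Any TPO whose sole minimal world is $z$ accepts both inputs, so this cycle contradicts (Set). $\square$

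**Theorem 1.** *For a ranking rule, (Acyc), (Set) and the conjunction of (R1) and (R2) are equivalent.*

**Proof.** We already know that (Set) entails (Acyc).

**(a) From (R1) and (R2) to (Set).** Let $\kappa^*$ accept $\Delta$. Call a step *effective* if its input is not already accepted. It suffices to show that every sequence from $\Delta$ has finitely many effective steps. Suppose that some sequence has infinitely many.

By (R1), and because $v'=0$ for factual inputs, only $F$-worlds ever rise. A world $o$ with $\kappa^*(o)=0$ lies in no $F$, so it never rises. There are therefore only finitely many steps at which all hook-worlds fall. Discard an initial segment that contains them.

At each remaining effective step, either no hook-world falls, or exactly one of $V,N$ falls and ends above $f$ by (R2). In both cases $f'>v'\ge f$. Hence:

> (†) Every world that moves ends at a rank greater than $f$, and some world of rank $f$ moves.

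By induction on $k$, only finitely many effective steps have $f=k$. Indeed, after the last step with $f<k$, no world enters rank $k$, and each step with $f=k$ removes one from it. So $f$ tends to infinity along the effective steps.

Let $U$ be the nonempty set of worlds that move infinitely often. By (†), their ranks tend to infinity. All other ranks are eventually constant. Worlds in $V\cup F$ have rank at least $f$, so $V\cup F\subseteq U$ at all sufficiently late effective steps.

Choose $z\in U$ with $\kappa^*(z)$ least. At those steps $z\notin F$, since otherwise some world in $V\subseteq U$ would have smaller $\kappa^*$-rank. So $z$ eventually stops rising, which is a contradiction.

**(b) From (Acyc) to (R1) and (R2).** We construct cycles by first describing the histories of individual worlds.

A type has *roles* $V$, $F$ and, if $n<\infty$, $N$. Their *floors* are $v,f,n$ and their *landings* are $v',f',n'$. The *shift* of a role is its landing minus its floor.

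Fix a word $\omega=\tau_1\cdots\tau_L$ of types, read cyclically. A *move* at position $i$ chooses a role of $\tau_i$ and adds its shift to a rank. The move is *legal* if it starts at or above the role's floor, or equivalently ends at or above its landing. It is a *floor move* if it starts at the floor. Legal moves remain legal when translated upwards.

A *track* is a nonempty sequence of legal moves at consecutive positions, each starting where the previous one ended, that returns to its initial rank and position. A *round* is $L$ consecutive moves.

**Lemma 1.** *A finite family of tracks that together contain every floor move at every position yields a cycle of revisions.*

A track of length $kL$ supplies $k$ worlds, one starting from each of its $k$ visits to position $1$. Each world follows its track periodically. At any time, the worlds of a track together make all of its moves at the current position.

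Let the current input have as its cells the sets of worlds playing the respective roles. The least rank in each cell is that role's floor. So the ranks form a ranking function, the input has the type at the current position, and the rule moves each world as its track prescribes. Every step changes the state. After a common multiple of the track lengths, the initial state returns. This proves Lemma 1. Consistency of the inputs will be arranged separately.

**Lemma 2.** *Let $b\ge0$, and suppose that:*

1. *at some position, $F$ has floor $b$ and positive shift;*
2. *one can choose at each position a role with landing at most $b$ and shift at most $0$, the shifts summing to $-c<0$.*

*Then every legal move that starts and ends at ranks at least $b$ lies on a track.*

Let the move start at position $i$ and rank $j\ge b$. After making it, play $F$ at the position in (1) and a role with floor $0$ everywhere else. Every type has such a role, and its shift is nonnegative. These moves are legal and gain rank in every round. Stop at position $i$ and some rank $j+s$ with $s>0$.

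Append $c-1$ translated copies of the whole path, reaching rank $j+cs$. Then play the roles in (2) for $s$ rounds, which returns to $j$. Each of these last moves ends at a rank at least $j\ge b$, and so is legal. This proves Lemma 2.

*Case 1: (R1) fails at a type $\tau$.* Some role $Y\in\{V,N\}$ has shift $y>0$. Since $\min(v',n')=0$, the other role $X$ has landing $0$ and shift $-x\le0$.

Let $\phi=(1,0,\infty)$ and $\rho=(0,0,\infty)$. At these types $V$ has landing $0$, with shifts $-1$ and $0$ respectively, and $F$ has floor $0$ and positive shift. Put $\omega=\tau\tau\phi\rho$. Lemma 2 applies with $b=0$ and the roles $X,X,V,V$. So finitely many tracks cover all floor moves.

Add a further track that always plays $V$ at $\phi$ and $\rho$. It plays $Y,Y$ at the first two positions for $2x+1$ rounds, gaining $2y-1$ per round. It then plays $X,X$ there for $2y-1$ rounds, losing $2x+1$ per round. The total change is zero, and all its moves are legal if it starts high enough.

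This track never plays $F$, and it plays $V$ at every position in some round. Apply Lemma 1 to the enlarged family. The ranking function that gives $0$ to the worlds of the added track, and $1$ to all others, accepts every input of the cycle. So (Acyc) fails.

*Case 2: (R1) holds everywhere, but (R2) fails.* Among the types at which (R2) fails, choose $\tau$ so that the landing $b$ of the falling role $X$ is least. Thus $b\le f$. Let $X$ have shift $-c$. The other role $Y\in\{V,N\}$ has shift $0$.

If $b=0$, let $\rho=(0,0,\infty)$. If $b>0$, then $f>0$, so $n=0$, $X=V$ and $Y=N$. In that case let $\rho=(b,b,0)$. At this type $N$ has shift $0$ by (R1). So does $V$: it cannot rise, by (R1), and a fall would violate (R2) with a landing below $b$.

In either case, at $\rho$ the role $V$ has floor and landing $b$, and $F$ has floor $b$ and some shift $m>0$.

Let $\omega$ be $\tau$ followed by $c$ copies of $\rho$. Lemma 2 applies with the roles $X,V,\dots,V$. Every floor move starts and ends at or above $b$, except those of $N$ when $b>0$. These are covered by the constant track at rank $0$ that always plays $N$.

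Add the following tracks, starting high enough to be legal.

- The constant track $S_0$ plays $Y$ at $\tau$ and $V$ at every $\rho$.
- If $Y=N$, the track $S_1$ lasts $m$ rounds and always plays $V$ at $\tau$. At the copies of $\rho$, it plays $F$ in its first round and $V$ in the others. Its total change is $cm-mc=0$.

Apply Lemma 1. Give the world of $S_0$ rank $0$, the worlds of $S_1$ rank $1$, and all others rank $2$. This ranking function accepts every input at which $S_0$ plays $V$. The only remaining inputs are those at $\tau$ when $Y=N$. There the worlds of $S_1$ lie in $V$, while $F$ contains only worlds of rank $2$. So the inputs are consistent, and (Acyc) fails. $\square$

**Proof of Corollary 1.** (1) A retentive rule shifts both $V$ and $N$ by $-\min(v,n)$, so (R1) and (R2) hold. An Adams rule violates (R2) at $(1,0,0)$.

(2) No hook-world rises, by (R1). If all of them fall, then $n>0$, and so $f=0<f'$. Otherwise $f'>f$, as shown before (†). If $n=0$ and $v>f$, then $N$ cannot fall, so (R1) and (R2) give $v'>f$. The posterior rank of $A$ is $v'$.

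(3) At $(1,0,0)$, (R1) and (R2) force $n'=0$ and $v'=1$, and hence $\theta=0$. The converse follows from part 1. $\square$

**Theorem 2.** *For a probabilistic rule, (Acyc), (Set) and (Band) are equivalent.*

**Proof.** Write $D(T\|P)=\sum_wT(w)\log(T(w)/P(w))$. Suppose that an input takes $P$ to $P'$, and that $T$ accepts it. With $t=T(A)$, summing over the three cells gives
$$D(T\|P)-D(T\|P')=t\,g_1+(1-t)\,g_2, \tag{1}$$
where
$$g_1=\log\frac ra+d(q,p),\qquad g_2=\log\frac{1-r}{1-a}.$$
For a factual input, the right side of (1) is just $d(q,p)$. Condition (Band) says precisely that $g_1,g_2\ge0$.

**(a) From (Band) to (Set).** Let $T$ accept $\Delta$, and let $P_0,P_1,\dots$ be the states along a fair sequence. By (1), $D(T\|P_k)$ is nonincreasing. As $T$ is strictly positive, the values $P_k(w)$ are bounded away from $0$.

The decrements in (1) tend to $0$. Since $\Delta$ is finite, $g_1$ and $g_2$ both tend to $0$ along the nonfactual steps. The second limit gives $a-r\to0$, hence $\log(r/a)\to0$, and then the first gives $d(q,p)\to0$. The latter also holds along the factual steps. So $p-q\to0$ along the whole sequence.

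Let $Q$ be a cluster point of $(P_k)$. It is strictly positive. Suppose that it fails to accept some member of $\Delta$. Choose $\varepsilon,c>0$ such that, throughout the set $K=\{P:D(Q\|P)\le\varepsilon\}$, every member not accepted by $Q$ has $|p-q|\ge c$.

By (1), inputs accepted by $Q$ map $K$ into itself. The sequence visits $K$ arbitrarily late. After each visit, the first input not accepted by $Q$ is therefore applied within $K$, and fairness ensures that there is one. This contradicts $p-q\to0$.

So $Q$ accepts $\Delta$. Then $D(Q\|P_k)$ is nonincreasing and has a subsequence tending to $0$. Hence $P_k\to Q$.

**(b) From (Acyc) to (Band).** Suppose that (Band) fails at $(a,p,q)$. Let $P$ and $P'$ be the prior and posterior on the three cells. One of $g_1,g_2$ is negative, so we can choose $t\in(0,1)$, with $t\ne a$, that makes (1) negative. Then $T=(tq,\,t(1-q),\,1-t)$ accepts the input, and
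$$D(T\|P')>D(T\|P)>0. \tag{2}$$

**Lemma 3.** *Let $T,P,P'$ be strictly positive distributions on three cells that satisfy (2). The cells can be divided into finitely many worlds, in the same proportions for all three distributions, so that a finite sequence of factual inputs accepted by $T$ leads from $P'$ to $P$.*

On the divided space, the original input still takes $P$ to $P'$. The lemma therefore yields a cycle whose inputs are all accepted by $T$. It remains to prove the lemma.

Represent $T$ by Lebesgue measure $\mu$ on $[0,1)$, with the cells as intervals $C_1,C_2,C_3$ of lengths $T_1,T_2,T_3$. All sets below are finite unions of half-open intervals. A positive step function $h$ represents the distribution with density $h/\int h$. Write $h'\rightsquigarrow h$ if finitely many factual inputs accepted by $\mu$ lead from the distribution of $h'$ to that of $h$.

Call $E$ *calibrated* for $h$ if $0<\mu(E)<1$ and $\int_Eh=\mu(E)\int h$. In that case, the input $(\top\Rightarrow E)[\mu(E)]$ shows that
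$$h\lambda^{1_E}\rightsquigarrow h\quad\text{for every }\lambda>0. \tag{3}$$

*Step 1: a pair of revisions.* Fix $0<c<1<C$. Let $\lambda>1$ satisfy $c/(\lambda-1)\ge C+C/c$. We claim that there is $\eta_0>0$, depending only on $c,C,\lambda$, with the following property. Suppose that:

- $\int h=1$ and $|h-1|\le C$;
- the sets $\{h\ge1+c\}$ and $\{h\le1-c\}$ each have measure at least $c$;
- $X,Y$ are disjoint, and $\eta=\mu(X\cup Y)$ lies in $(0,\eta_0]$;
- $s(X)-s(Y)\ge c\eta$, where $s(E)=\int_E(h-1)$.

Then $h\lambda^{1_X-1_Y}\rightsquigarrow h$.

To see this, put $x=\mu(X)$, $y=\mu(Y)$ and
$$R=s(X)+\frac{s(X)-s(Y)}{\lambda-1},\qquad \psi(z)=z-(x+z)(y+z).$$
The hypotheses give
$$C\eta/c\ \le\ R\ \le\ C\eta\lambda/(\lambda-1).$$
We have $\psi(0)\le0<R$. Also $\psi(c/2)\ge c/2-(c/2+\eta)^2$, which exceeds $R$ once $\eta_0\le c/2$ is small enough. So $\psi(z)=R$ for some $z\in(0,c/2)$. Since $z\ge\psi(z)$, it follows that $|s(X)|\le C\eta\le cz$.

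Outside $X\cup Y$ there is a set of measure $z$ on which $h\ge1+c$, and another on which $h\le1-c$. Their $s$-values are at least $cz$ and at most $-cz$ respectively. Exchange portions of one continuously for portions of the other, keeping the total measure at $z$. This produces a set $Z$, disjoint from $X\cup Y$, with $\mu(Z)=z$ and $s(Z)=-s(X)$.

Thus $X\cup Z$ is calibrated for $h$. Put $h_1=h\lambda^{1_{X\cup Z}}$. Then
$$\int h_1=1+(\lambda-1)(x+z),\qquad \int_{Y\cup Z}h_1=y+s(Y)+\lambda(z-s(X)),$$
and so
$$\int_{Y\cup Z}h_1-(y+z)\int h_1=(\lambda-1)(\psi(z)-R)=0.$$
Hence $Y\cup Z$ is calibrated for $h_1$. Two applications of (3) give
$$h\lambda^{1_X-1_Y}=h_1\lambda^{-1_{Y\cup Z}}\rightsquigarrow h_1\rightsquigarrow h.$$

*Step 2: a segment.* For $u\in\mathbb R^3$, let $h_u$ be the normalised density proportional to $e^{u_i}$ on $C_i$, and let $h_u(i)$ be its value there. The divergence $D(T\|\cdot)$ of its distribution is
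$$\Phi(u)=\log\sum_iT_ie^{u_i}-\sum_iT_iu_i.$$
The derivative of $\Phi$ in direction $k$ is $\sum_ik_iT_i(h_u(i)-1)$.

Suppose that $k\in\mathbb Z^3$, $\theta>0$, and this derivative is positive on the closed segment from $u$ to $u+\theta k$. We claim that $h_{u+\theta k}\rightsquigarrow h_u$.

By compactness, the derivative on the segment is at least some $\gamma>0$. The densities along it are therefore nonconstant. Their maxima are uniformly above $1$, their minima are uniformly below $1$, and they are uniformly bounded.

Take integers $J\ge1$ and $M\ge\max_i|k_i|$. Put $\lambda=e^{\theta/J}$ and $u^j=u+j\theta k/J$. Divide each cell into $M$ equal intervals, ordered cyclically. We transform $h_{u^j}$ into $h_{u^{j+1}}$ in $M$ stages. At stage $l$, in each $C_i$, multiply by $\lambda^{\operatorname{sgn}k_i}$ on the $|k_i|$ consecutive intervals beginning with the $l$th, and then normalise. Over the $M$ stages, each interval of $C_i$ receives the factor $\lambda^{k_i}$, as required.

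Each stage multiplies the current density $h$ by some $\lambda^{1_X-1_Y}$, with
$$\eta=\frac1M\sum_i|k_i|T_i.$$
Moreover $h=h_{u^j}+O(1/J)$, uniformly in $j$, $l$ and $M$. So, for large $J$,
$$s(X)-s(Y)=\frac1M\Big(\sum_ik_iT_i\big(h_{u^j}(i)-1\big)+O(1/J)\Big)\ge\frac{\gamma}{2M}.$$
We can therefore fix $c$ and $C$, independently of $J$ and $M$, so that the hypotheses of Step 1 on $h$ and $s$ hold for all large $J$. Choose $J$ large enough for the condition on $\lambda$ as well. Then choose $M$ large enough that $\eta\le\eta_0$. Step 1 now undoes every stage, which proves the claim.

*Step 3: a path.* Restrict $\Phi$ to the plane $u_3=0$. There it is smooth and strictly convex, with minimum $0$ at the origin. Along each ray from the origin it increases to infinity, with positive derivative away from the origin. So the polar angle and the value of $\Phi$ are smooth coordinates on the punctured plane.

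Let $u,u'$ represent $P,P'$. By (2), $0<\Phi(u)<\Phi(u')$. Linear interpolation in these coordinates gives a smooth curve from $u$ to $u'$ along which $\Phi$ has positive derivative. By uniform continuity, a sufficiently fine inscribed polygon has positive derivative along each closed edge.

Replace each edge by the other two sides of a thin triangle, chosen so that both have rational directions close to that of the edge. If the triangles are thin enough, positivity is preserved. Applying Step 2 to each new edge gives $h_{u'}\rightsquigarrow h_u$.

Only finitely many sets were used. Take as worlds the atoms of the algebra generated by these sets and the three cells. Each atom has positive measure, and every density used is constant on it. The same revisions therefore take place on this finite space. This proves Lemma 3 and the theorem. $\square$

**Proof of Corollary 2.** Fix $p,q$ and let $r=ae^{-g}/(ae^{-g}+1-a)$. Then $r\le a$ iff $g\ge0$. If $0\le g\le d$, then $r\ge ae^{-g}\ge ae^{-d}$. If $g>d$, the lower bound fails for small $a$. So (Band) holds for all $a$ iff $0\le g\le d$.

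Now $e^{d_\alpha}$ is the power mean of order $\alpha-1$ of $q/p$ and $(1-q)/(1-p)$, with weights $q$ and $1-q$. For $p=q$ it equals $1$. For $p\ne q$ it is strictly increasing in $\alpha$, with $d_0=0$ and $d_1=d$. This proves the first claim.

A rule that preserves proportions within the hook has $r(1/2,1/2,3/4)=2/5<3^{-3/4}$, which proves the second. $\square$

**Theorem 3.** *No ranking rule satisfies (Ord). Minimum relative entropy is the only probabilistic rule that does.*

**Proof.** **(a) Ranks.** Let $m>0$ be the shift of $F$ at $(0,0,\infty)$. Start from $(0,0,0)$ on worlds $w,x,y$, with the factual inputs $\neg x$ and $w$. Hearing $\neg x$ first leads to the limit $(0,2m,m)$. Hearing $w$ first leads to $(0,m,m)$.

**(b) Minimum relative entropy satisfies (Ord).** It satisfies (Band), and so settles. It also has $g_1=g_2$, so the decrement (1) is the same for every $T$ that accepts the input.

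Let $Q_1,Q_2$ be limits of two fair sequences from $\Delta$, both starting at $P$. Both accept $\Delta$. Summing (1) along the $i$th sequence gives
$$\sum_w\big(Q_1(w)-Q_2(w)\big)\log\frac{Q_i(w)}{P(w)}=0\qquad(i=1,2).$$
Subtracting yields $D(Q_1\|Q_2)+D(Q_2\|Q_1)=0$. So $Q_1=Q_2$.

**(c) No other probabilistic rule does.** Suppose that a rule settles, and so satisfies (Band). In particular, it leaves a state unchanged by any input that the state accepts. Suppose that, for some prior $P$ on three cells and some input $\delta$, its posterior $P'$ differs from the minimum relative entropy posterior $K$.

Put $Q=(K+P')/2$, which accepts $\delta$. On the segment from $K$ to $P'$, the function $D(\cdot\|P)$ is strictly convex and least at $K$. Its derivative at $Q$ towards $P'$ is thus positive:
$$\sum_i(P'_i-Q_i)\log(Q_i/P_i)>0. \tag{4}$$

Choose $c$ so that each $\ell_i=\log(cQ_i/P_i)$ is positive. For an integer $m\ge1$, put
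$$u_i=e^{\ell_i/m},\qquad \lambda=\frac{\sum_iP'_i(u_i-1)}{\sum_iQ_i(1-1/u_i)}.$$
As $m\to\infty$, each $u_i$ tends to $1$. Meanwhile $\lambda$ tends to $\sum_iP'_i\ell_i/\sum_iQ_i\ell_i$, which exceeds $1$ by (4). Fix $m$ so that $1<u_i<\lambda$ for all $i$, and put $\varphi_i=(u_i-1)/(\lambda-1)\in(0,1)$.

Add atoms $E_1,\dots,E_m$. Extend $P$ and $P'$ to $\hat P$ and $\hat P'$ by making these atoms independent within cell $i$, each with probability $\varphi_i$. The rule takes $\hat P$ to $\hat P'$ on input $\delta$. Define
$$\hat Q=c^{-1}\hat P\,\lambda^{1_{E_1}+\dots+1_{E_m}}.$$
Its mass on cell $i$ is $P_iu_i^m/c=Q_i$. So $\hat Q$ is a state that accepts $\delta$ and differs from $\hat P'$. By the choice of $\lambda$,
$$\hat Q(E_j)=\sum_iQ_i\frac{\lambda\varphi_i}{u_i}=\sum_iP'_i\varphi_i=\hat P'(E_j).$$
Let $\Gamma$ consist of the factual inputs that assign this common probability to each $E_j$. Then both $\hat Q$ and $\hat P'$ accept $\Delta=\Gamma\cup\{\delta\}$.

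Starting from $\hat P$, a fair sequence that begins with $\delta$ reaches $\hat P'$ and stays there.

Alternatively, begin by cycling through $\Gamma$ alone. The states converge to some $S$ that accepts $\Gamma$. Both $\log(S/\hat P)$ and $\log(\hat Q/\hat P)$ lie in the span of $1,1_{E_1},\dots,1_{E_m}$, and $S$ and $\hat Q$ give the same expectations to this span. Hence $\sum_w(S(w)-\hat Q(w))\log(S(w)/\hat Q(w))=0$, and so $S=\hat Q$.

Follow this sequence until the current state $P''$ satisfies $D(\hat Q\|P'')<D(\hat Q\|\hat P')$, and then continue fairly through $\Delta$. By (1), $D(\hat Q\|\cdot)$ never increases, so the limit is not $\hat P'$. Two fair sequences thus have different limits, and (Ord) fails. $\square$
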